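# Smoothness Characterizes the Error and Running Time of Private Query Answering

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study differentially private mechanisms that answer many linear queries and must be accurate only when the data come from a given family of distributions. Hardt and Rothblum showed that *smooth* families allow better running time and error than the worst case, and proposed looking for other families that do. We ask whether smoothness is necessary, and show that it is for every family closed under mixtures.

Let $\phi(D)$ be the least mass that must be removed from each member of the family to bring all members below $e^D$ times one common distribution. Up to logarithmic factors and the sampling error, the optimal error on databases of size $n$ is

$$\sup_{D>0}\ \min\Big\{\phi(D),\ \phi(D)^{1/2}D^{1/4}/\sqrt n\Big\}.$$

The upper bound holds for adaptive queries, and can be polynomially smaller than the bound given by private multiplicative weights. The lower bound holds for each family separately, even when the queries are known in advance.

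The same function governs running time. For quasi-polynomial $T$, the best error achievable with $T$ black-box query evaluations is $\phi(\ln T\pm O(\log n))\pm\tilde O(n^{-1/2})$, with leading constant one. Under the pseudo-smooth notion of accuracy, this holds for every family, closed under mixtures or not.

## 1 Introduction

Differential privacy [DMNS06] protects the participants in a database whatever the database contains. Accuracy does not have to be so universal. A curator often knows something about the population behind the data, and would be content with a mechanism that is always private and is accurate on populations of that kind. This paper asks which kinds of knowledge help.

**Worst-case databases.** The private multiplicative weights (PMW) mechanism of Hardt and Rothblum [HR10] answers $k$ adaptive linear queries on $n$ rows from a universe of size $N$. Its error is about $(\log N)^{1/4}\sqrt{\log k/n}$, and it spends time about $N$ on each query. Fingerprinting arguments show that this error is optimal [BUV14, LT25]. Under cryptographic assumptions, no mechanism running in time $\mathrm{poly}(n,\log N)$ answers much more than $n^2$ queries [Ull13]. The same barrier arises without privacy when the queries are adaptive and the answers must be accurate for the population [HU14, SU15].

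One response is to fix the queries and seek the best mechanism for them [BBNS19, ENU20, NT26]. We take the complementary view: the queries are arbitrary, and the data are restricted.

**Smooth databases.** A distribution is $\xi$-smooth if every item has probability at most $\xi$. A database is pseudo-smooth if it nearly agrees with a smooth distribution on the queries asked. For such databases and non-adaptive queries, [HR10] replace $N$ by $\xi N$ in both the error and the running time. Haghtalab, Roughgarden and Shetty [HRS20] used smoothness to handle infinite query classes, and Huh [Huh26] used it for efficient adaptive data analysis. More generally, the potential argument lets one replace $\log N$ by the relative entropy to any fixed distribution (see also [Fel17]).

All of these are sufficient conditions, while the lower bounds above concern specially built distributions. This leaves three questions.

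1. Is smoothness necessary, or can other structure take its place?
2. What is the optimal error for a given family? Does the PMW bound give it, once the base distribution is well chosen?
3. How does that error depend on the time available?

### 1.1 This Work

A *family* $\mathcal P$ is a nonempty closed set of distributions on a finite universe $U$. It is *convex* if it is closed under mixtures, meaning that pooling admissible populations gives an admissible population. Smooth families are convex, as are families defined by moment constraints, monotonicity or contamination. We answer the three questions for every convex family.

The *smoothness profile* of $\mathcal P$ is

$$\phi(D)=\min_\mu\ \max_{P\in\mathcal P}\ \sum_{u\in U}\big(P(u)-e^D\mu(u)\big)_+ , \tag{1}$$

where $\mu$ ranges over distributions on $U$. If all members are $\xi$-smooth, then $\phi(\ln(\xi N))=0$. Define

$$\psi_\nu(D)=\min\Big\{\phi(D),\ \sqrt{\phi(D)\sqrt D/\nu}\Big\},\qquad \rho_D(\nu)=\sup_{0<D'\le D}\psi_\nu(D'),\qquad \rho=\rho_\infty. \tag{2}$$

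In analogy with pseudo-smoothness, a database $x$ is *$\tau$-close to $\mathcal P$* on a sequence of queries if some $P\in\mathcal P$ satisfies $|f(x)-f(P)|\le\tau$ for every query $f$ in the sequence.

**A mechanism for every family.** Our upper bound does not need convexity.

**Theorem 1.1.** *Let $\mathcal P$ be any family, $D>0$, $\tau\ge0$, $\varepsilon\in(0,1]$ and $\delta,\beta\in(0,1/3)$. Put $\Lambda=\sqrt{\ln(1/\delta)}\,\ln(kn/\beta)$. There is an $(\varepsilon,\delta)$-differentially private interactive mechanism with the following guarantee for every database $x\in U^n$ and every analyst asking $k$ adaptive queries. Except with probability $\beta$, if $x$ is $\tau$-close to $\mathcal P$ on the queries asked, then every query is answered with error at most*

$$\phi(D)+\tau+O\big(\sqrt{\Lambda\log n}\big)\cdot\Big(\rho_D(\varepsilon n)+\frac1{\sqrt{\varepsilon n}}\Big).$$

*Each round uses $e^D\cdot\mathrm{poly}(n)\cdot\log(k/\beta)$ evaluations of the queries received so far.*

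Taking $D=\ln N$ removes the first term. If $x$ is sampled from a member of $\mathcal P$ and the queries are fixed in advance, we may take $\tau=O(\sqrt{\log(k/\beta)/n})$, which the last term absorbs.

**A matching lower bound for every convex family.**

**Theorem 1.2.** *Let $\mathcal P$ be convex, $\varepsilon\le1$, $\delta\le1/(24n)$, $\nu=\varepsilon n\ge2$ and $k\ge170\nu^2$. Suppose that $\rho(\nu)\ge5\ln^{1/4}(120\nu)/\sqrt\nu$. Then there are $k$ queries such that, for every $(\varepsilon,\delta)$-differentially private mechanism, some $P\in\mathcal P$ satisfies*

$$\Pr_{x\sim P^n}\Big\{\max_t|a_t-f_t(P)|>\rho(\nu)/2500\Big\}>1/20 .$$

Thus the optimal error is $\rho(\varepsilon n)$, up to logarithmic factors and an additive $\tilde O((\varepsilon n)^{-1/2})$. For constant $\varepsilon$, the additive term is the sampling error. In particular, a convex family permits private answers with error $\tilde O(n^{-1/2})$ if and only if $\phi(D)=\tilde O(D^{-1/2}+n^{-1/2})$ for all $D$. This condition allows the relative entropy to every base distribution to be polynomially large. Figure 1 compares the bounds.

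| Result | Error | When $\phi(D)=\Theta(D^{-s})$ |
|---|---|---|
| [HR10], with the best base distribution | $\min_D\ \phi(D)+D^{1/4}/\sqrt n$ | $n^{-2s/(1+4s)}$ |
| The same, using relative entropy | $\min_D\ \phi(D)+(\int_0^D\phi)^{1/4}/\sqrt n$ | $n^{-2s/(1+3s)}$ |
| This work, upper and lower bound | $\rho(n)$ | $n^{-2s/(1+2s)}$ |

Figure 1: Error for polynomially many queries and constant $\varepsilon$, omitting logarithmic factors and the sampling error. The last column assumes $0<s\le1/2$ and the stated decay for $1\le D\le n^2$.

**Smoothness is necessary for speed.** We measure time by the number of values $f_t(u)$ that a mechanism looks up. All other computation is free, and the mechanism may depend arbitrarily on $\mathcal P$.

**Theorem 1.3.** *Let a mechanism answer $k=n^3$ queries using at most $T\ge1$ evaluations in total, on every input. Suppose that one of the following holds.*

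*(a) $\mathcal P$ is convex, the mechanism is $(1,n^{-3/2})$-differentially private, and $\mathbb E|a_t-f_t(P)|\le\alpha$ for all $t$ whenever $x\sim P^n$ with $P\in\mathcal P$ and the queries are fixed in advance.*

*(b) $\mathcal P$ is arbitrary, the mechanism is $(1,n^{-3/2})$-differentially private, and $\mathbb E|a_t-f_t(x)|\le\alpha$ for all $t$ whenever the queries are fixed in advance and $x$ is $5\sqrt{\ln n/n}$-close to $\mathcal P$ on them.*

*(c) $\mathcal P$ is convex, and the mechanism, private or not, is accurate as in (a) against adaptive analysts who know $P$.*

*Then $\alpha\ge\phi(\ln(Tn^4))-O(\log^{3/2}n/\sqrt n)$.*

Since $\rho_D(\nu)\le D^{1/4}/\sqrt\nu$, Theorem 1.1 matches cases (a) and (b) for quasi-polynomial $T$. The slack is a $\mathrm{poly}(n)$ factor in time and an additive $\tilde O(n^{-1/2})$ in error. So a fast mechanism errs by the mass that is too concentrated to be found by sampling from a fixed distribution.

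**Scope.** Convexity cannot be dropped from Theorem 1.2 or from cases (a) and (c). The family of point masses has $\phi(D)=(1-e^D/N)_+$, yet a sample consists of $n$ copies of one item, which can be released privately. Theorem 1.3 is unconditional, but does not cover mechanisms that inspect the code of a query. We do not determine the logarithmic factors, or the error below $(\varepsilon n)^{-1/2}$.

## 2 Overview of proof and techniques

**One learning rate for each scale.** As in [HR10, GRU12], a public learner proposes answers, and privacy is spent only on rounds in which it must be corrected. With $L$ such update rounds, the noise is about $\sqrt L/n$.

Suppose a $\phi$ fraction of the population has density $e^D$ and the rest has bounded density. Relative entropy bounds the number of updates at accuracy $\alpha$ by about $\phi D/\alpha^2$. But the concentrated part only needs to be learned to relative accuracy $\alpha/\phi$, which should take $\phi^2D/\alpha^2$ updates at a larger learning rate.

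We do not know which items belong to which part. We therefore give every item one weight for each scale, each with its own learning rate. This device comes from work on quantile regret [CFH09], and our weighting is that of Koolen and van Erven [KvE15]. Regret bounds in terms of the square root of the log-density appear in [NBC+21]. We add caps on the weights, so that predictions can be computed by sampling, and we shrink the predictions to obtain the leading constant one.

**Finding a simplex inside the family.** By duality, a large $\phi(D)$ gives a random member $P$ and a random set $S$ such that $P(S)$ is large, although any fixed item rarely lies in $S$. Independent copies of $S$ are nearly disjoint. This is a quantitative form of a classical fact: sets that are not uniformly integrable contain sequences with mass on disjoint sets [KP62].

Disjointness does not yet give the right rate. A row falling outside $S$ may still reveal which member produced it, so all $n$ rows could be informative, rather than $\phi n$ of them. We remove this information by averaging many members. Their smooth parts converge to a common limit, while their concentrated parts stay separate. At a suitable scale, this yields $e^{\Omega(D)}$ members whose signal and whose mutual distances are *both* of order $\phi$. Small distances amplify privacy by a factor $\phi$, and fingerprinting then gives the matching bound.

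**Hiding from fast mechanisms.** A mechanism with far fewer than $e^D$ evaluations cannot find $S$ unless it holds a row from $P$. These sets can therefore play the part of the encryption keys in [Ull13, HU14, SU15].

## 3 Preliminaries

**Queries and privacy.** A query is a function $f:U\to[-1,1]$. We write $f(P)$ for its mean under $P$, and $f(x)$ for its average over the rows of $x\in U^n$. We assume $n\ge3$. Answers may be clipped to $[-1,1]$ without increasing the error.

A mechanism is $(\varepsilon,\delta)$-differentially private if $\Pr_x\{E\}\le e^\varepsilon\Pr_{x'}\{E\}+\delta$ for every analyst, every set $E$ of transcripts, and all databases $x,x'$ differing in one row. Privacy is always required for all databases.

We use the following standard form of the sparse vector technique.

**Lemma 3.1** (NumericSparse [DR14, Section 3.6])**.** *For every threshold $\Gamma$ and cutoff $L$ there is an $(\varepsilon,\delta)$-differentially private algorithm that receives up to $2k$ adaptively chosen functions $q$ of sensitivity $2/n$. It answers each with $\perp$ or a number, and stops after the $L$-th number. For*

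$$\omega=O\Big(\frac{\sqrt{L\log(1/\delta)}\,\log(kL/\beta)}{\varepsilon n}\Big),$$

*the following holds except with probability $\beta/2$. Whenever it returns $\perp$, we have $q(x)\le\Gamma+\omega$. Whenever it returns a number, that number is within $\omega$ of $q(x)$, and $q(x)\ge\Gamma-\omega$.*

**The two forms of the profile.** If $\mu$ attains the minimum in (1), then

$$P(S)\le\phi(D)+e^D\mu(S)\qquad\text{for all }P\in\mathcal P,\ S\subseteq U. \tag{3}$$

The upper bound uses (3). Both lower bounds use its dual.

**Lemma 3.2.** *For every $D>0$ there is a random pair $(P,S)$, with $P\in\mathcal P$ and $S\subseteq U$, such that*

$$\lambda:=\mathbb E\,P(S)\ge\phi(D)\qquad\text{and}\qquad\Pr\{u\in S\}\le e^{-D}\ \text{ for all }u\in U.$$

*Proof.* For each $S$, let $P_S\in\mathcal P$ maximize $P(S)$. Then $\phi(D)=\min_\mu\max_S\,(P_S(S)-e^D\mu(S))$ is the value of a finite game between items and sets. By the minimax theorem, some random $S$ satisfies $\mathbb E P_S(S)-e^D\Pr\{u\in S\}\ge\phi(D)$ for all $u$. Both claims follow, because $\phi(D)\ge0$ and $P_S(S)\le1$. ∎

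## 4 A multiscale multiplicative weights mechanism

In this section we prove Theorem 1.1. The mechanism is given in Figure 2.

> **State:** A list of triples $(f,b,s)$, one for each update round, initially empty.
>
> **Weights:** The list determines a weight $W_j(u)$ for each scale $j\in\{0,\dots,J\}$ and item $u$. Start from $1$, and multiply by $1+\eta_j s(f(u)-b)$ for each triple in order. If the product ever reaches $K_j$, stop multiplying and call $u$ *frozen* at scale $j$. Put $w_j(u)=0$ if $u$ is frozen at scale $j$, and $w_j(u)=\eta_jW_j(u)$ otherwise.
>
> **On query $f_t$:**
>
> 1. For each $j$, draw $M$ fresh items from $\mu_j$. Let $b_t$ be the weighted average of $f_t$ over all these items, where an item $u$ drawn at scale $j$ has weight $w_j(u)$. If all weights vanish, let $b_t=0$. Put $c_t=(1-\phi_J)b_t$.
> 2. For $s=+1$ and then $s=-1$, submit $q(x)=s(f_t(x)-c_t)$ to the algorithm of Lemma 3.1. If it returns a number $y$, this is an *update* round: output $c_t+sy$, append $(f_t,b_t,s)$ to the list, and end the round.
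> 3. If both answers are $\perp$, this is a *lazy* round: output $c_t$.
>
> If the list reaches length $L$, the mechanism *fails* and answers $0$ from then on.

Figure 2: The multiscale mechanism.

**Choice of parameters.** Put $\bar\nu=\varepsilon n/\Lambda$. We may assume $\bar\nu\ge1$, since otherwise always answering $0$ meets the bound. Set

$$r=\rho_D(\bar\nu)+\bar\nu^{-1/2},\qquad \ell=\lceil2\ln n\rceil,\qquad L=32\,\ell\,\lceil(r\bar\nu)^2\rceil,\qquad D_*=\min\{D,L/32\}.$$

Let $J\ge0$ be least with $4^J\ell\ge D_*$. For $0\le j\le J$, set

$$D_j=\min\{4^j\ell,D_*\},\qquad \phi_j=\phi(D_j),\qquad K_j=e^{D_j+\ell},\qquad \eta_j=\sqrt{(D_j+\ell)/L},$$

and let $\mu_j$ attain the minimum in (1) at $D_j$. The sample size $M$ and the threshold $\Gamma$ are fixed below.

Note that $\eta_j\le1/4$, $L=O(n^2\log n)$, $J=O(\log n)$ and $r^2\bar\nu\ge1$. By (2), for every $j$,

$$\phi_j\le r\qquad\text{or}\qquad\phi_j\sqrt{D_j}\le r^2\bar\nu. \tag{4}$$

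### 4.1 Utility analysis

Our potential is the total weight $\Phi=\sum_j\mathbb E_{u\sim\mu_j}W_j(u)$, which starts at $J+1$.

**Lemma 4.1.** *For some $M=O((J+2)^2K_JL^2\log(k/\beta))$, except with probability $\beta/2$, we have $\Phi\le J+2$ throughout.*

*Proof.* In round $t$, put $X=\sum_j\mathbb E_{\mu_j}[w_jf_t]$ and $Y=\sum_j\mathbb E_{\mu_j}[w_j]$. Let $\hat X,\hat Y$ be their estimates from the fresh items, so that $\hat X=b_t\hat Y$. An update changes $\Phi$ by $s(X-b_tY)$, and

$$|X-b_tY|\le|X-\hat X|+|Y-\hat Y|.$$

Each estimate is an average of $M$ independent terms bounded in absolute value by $(J+1)K_J$. While $\Phi\le J+2$, a term has mean absolute value at most $J+2$, and hence variance at most $(J+2)^2K_J$. By Bernstein's inequality, both estimates are within $1/(2L)$ except with probability $\beta/(2k)$.

Outside these events, each of the at most $L$ updates increases $\Phi$ by at most $1/L$. The lemma follows by induction on the rounds. ∎

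The next lemma shows that no member of the family can force $L$ large corrections.

**Lemma 4.2.** *There is $\kappa=O(r\sqrt{\log n})$ with the following property. If the list is $(f_i,b_i,s_i)_{i\le L}$ and $\Phi\le J+2$, then every $P\in\mathcal P$ satisfies*

$$\frac1L\sum_{i\le L}s_i\big(f_i(P)-(1-\phi_J)b_i\big)\le\phi_J+\kappa .$$

*Proof.* Let $A_j$ be the set of items frozen at scale $j$, and let $\gamma=(J+2)/n^2$. Markov's inequality gives $\mu_j(A_j)\le(J+2)/K_j$. So by (3),

$$P(A_j)\le\phi_j+\gamma .$$

Put $G(u)=\sum_is_i(f_i(u)-b_i)$. We have $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$. Hence every $u\notin A_j$ satisfies

$$\eta_jG(u)-4\eta_j^2L\le\ln W_j(u)\le\ln K_j=\eta_j^2L,$$

that is, $G(u)\le5\eta_jL$.

For $u\notin A_J$, apply this with the least $j$ such that $u\notin A_j$. Either $j=0$ or $u\in A_{j-1}$. Therefore

$$\frac1L\sum_{u\notin A_J}P(u)G(u)\le5\eta_0+5\sum_{j<J}\eta_{j+1}(\phi_j+\gamma). \tag{5}$$

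Here $\eta_0\le\sqrt{2\ell/L}\le1/(r\bar\nu)\le r$, and $(J+1)\gamma=O(r)$. For $j<J$ we have $D_j=4^j\ell$, so $\eta_{j+1}\le\sqrt{5D_j/L}$. By (4),

$$\eta_{j+1}\phi_j\le\sqrt5\,\Big(r\sqrt{D_j/L}+r^2\bar\nu/\sqrt L\Big)\le\sqrt5\,r\Big(\sqrt{D_j/L}+\ell^{-1/2}\Big).$$

The numbers $\sqrt{D_j/L}$ form a geometric sequence with sum at most $1$, and $J\ell^{-1/2}=O(\sqrt{\log n})$. So the right side of (5) is $O(r\sqrt{\log n})$.

Finally, put $p=P(A_J)$ and $\bar b=\frac1L\sum_is_ib_i\in[-1,1]$. On $A_J$ we bound $s_if_i(u)$ by $1$, which gives

$$\frac1L\sum_is_if_i(P)-(1-\phi_J)\bar b\ \le\ \frac1L\sum_{u\notin A_J}P(u)G(u)+(\phi_J-p)\bar b+p .$$

The last two terms total at most $|\phi_J-p|+p\le\phi_J+2\gamma$. ∎

*Proof of utility for Theorem 1.1.* Set $\Gamma=\phi_J+\kappa+\tau+2\omega$, and assume the events of Lemmas 3.1 and 4.1. Let $P\in\mathcal P$ witness that $x$ is $\tau$-close. In every update round,

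$$s(f_t(P)-c_t)\ge\Gamma-\omega-\tau>\phi_J+\kappa .$$

By Lemma 4.2 there are fewer than $L$ updates, so the mechanism does not fail. Every answer is then within $\Gamma+\omega$ of $f_t(x)$.

It remains to estimate $\Gamma+\omega$. We have $\omega=O(\sqrt L/\bar\nu)=O(r\sqrt{\log n})$. If $D_J=D$, then $\phi_J=\phi(D)$. Otherwise $D_J=L/32\ge(r\bar\nu)^2$, and (4) gives $\phi_J\le r$. Lastly, (2) gives $r\le\sqrt\Lambda\,(\rho_D(\varepsilon n)+(\varepsilon n)^{-1/2})$. ∎

### 4.2 Privacy analysis and running time

The database is accessed only through one run of the algorithm of Lemma 3.1. Each $c_t$ is determined by the queries, that algorithm's earlier outputs, and coins independent of the data. Each submitted function has sensitivity $2/n$. The mechanism is therefore $(\varepsilon,\delta)$-differentially private.

Weights are computed only at sampled items. A round thus needs at most $n+M(J+1)(L+1)$ evaluations, and $K_J=O(e^Dn^2)$. This completes the proof of Theorem 1.1. Given the parameters and samplers for the $\mu_j$, the number of arithmetic operations is of the same order.

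## 5 Lower bound for convex families

We first find a simplex inside the family, and then run a fingerprinting argument on it.

**Lemma 5.1.** *Let $\mathcal P$ be convex, $D>0$, $m\le e^{D/16}$ and $\zeta=6e^{-D/8}$. There are $Q_1,\dots,Q_m\in\mathcal P$, disjoint sets $E_1,\dots,E_m\subseteq U$, and $\lambda\ge\phi(D)$ such that*

1. *$|Q_z(E_z)-\lambda|+\sum_{z'\ne z}Q_z(E_{z'})\le\zeta$ for all $z$;*
2. *any two of the $Q_z$ have total variation distance at most $\phi(D/16)+\zeta$.*

*Proof.* Put $K=e^D$ and $R=\lceil\sqrt K\rceil$. Draw independent pairs $(P_{z,i},S_{z,i})$ from Lemma 3.2, for $z\in[m]$ and $i\in[R]$. Let $Q_z=\frac1R\sum_iP_{z,i}$, which lies in $\mathcal P$. Let $E_z$ consist of the items that lie in some $S_{z,i}$ and in no $S_{z',i'}$ with $z'\ne z$. We bound three sources of error.

*Overlaps.* Let

$$X_z=\frac1R\sum_i\ \sum_{(z',i')\ne(z,i)}P_{z,i}(S_{z',i'}).$$

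By independence, $\mathbb EX_z\le mR/K\le2K^{-7/16}$.

*Fluctuation of the signal.* Let $Y_z=|\frac1R\sum_iP_{z,i}(S_{z,i})-\lambda|$. Then $\mathbb EY_z\le R^{-1/2}\le K^{-1/4}$.

For each $i$, the sets other than $S_{z,i}$ cover both the symmetric difference $E_z\triangle S_{z,i}$ and $\bigcup_{z'\ne z}E_{z'}$. So the left side of item 1 is at most $2X_z+Y_z$.

*Fluctuation of the smooth parts.* Let $\mu$ attain the minimum in (1) at $D/16$. Write $P'=\min\{P,K^{1/16}\mu\}$ pointwise, so that $\|P-P'\|_1\le\phi(D/16)$. Let

$$V_z=\Big\|\frac1R\sum_iP'_{z,i}-\mathbb EP'\Big\|_1 .$$

Coordinate $u$ of the average has standard deviation at most $K^{1/16}\mu(u)/\sqrt R$. Summing over $u$ gives $\mathbb EV_z\le K^{-3/16}$. By the triangle inequality,

$$\|Q_z-Q_{z'}\|_1\le2\phi(D/16)+V_z+V_{z'} .$$

Altogether $\mathbb E\sum_z(2X_z+Y_z+V_z)\le6mK^{-3/16}\le\zeta$. Any outcome in which this sum is at most $\zeta$ satisfies both items. ∎

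The next lemma is privacy amplification by coupling, as in [BBG18].

**Lemma 5.2.** *Run an $(\varepsilon,\delta)$-differentially private mechanism, $\varepsilon\le1$, on independent rows. Let $\mathbb E$ and $\mathbb E'$ refer to one fixed row having law $Q$ and $Q'$ respectively, where $Q,Q'$ have total variation distance at most $\Delta$. Then every function $Z$ of the output with $|Z|\le C$ satisfies*

$$\mathbb EZ\le\mathbb E'Z+\Delta\,(2\varepsilon\,\mathbb E'|Z|+2C\delta).$$

*Proof.* Fix an event, and let $h(u)$ be its probability when the row equals $u$. Privacy gives $\max h-\min h\le2\varepsilon\min h+\delta$. Hence $|h(Q)-h(Q')|\le\Delta(2\varepsilon h(Q')+\delta)$. Apply this to the events $\{Z>y\}$ and $\{Z<-y\}$, and integrate over $y\in[0,C]$. ∎

The proof of the theorem combines reconstruction with fingerprinting, following [BUV14]. It uses the form of the fingerprinting identity found in [DSS+15, BSU17].

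*Proof of Theorem 1.2.* **Choosing the scale.** Pick $D$ with $\psi_\nu(D)\ge\rho(\nu)/2$. While $\phi(D/16)>4\phi(D)$, replace $D$ by $D/16$. This decreases neither term in the definition of $\psi_\nu$, and it terminates because $\phi\le1$. At the final scale, write $\phi=\phi(D)$ and $\psi=\psi_\nu(D)$. Then

$$\phi(D/16)\le4\phi,\qquad\phi\ge\psi\ge\rho(\nu)/2\ge\nu^{-1/2},\qquad D\ge\psi^4\nu^2\ge32\ln(120\nu).$$

Let $d=\min\{\lfloor D/32\rfloor,\lceil(\phi\nu)^2\rceil\}$, and let $B$ be the least power of two with

$$B\sqrt d>60\,\phi\nu. \tag{6}$$

Since $\sqrt d\le\sqrt2\,\phi\nu$, we have $B>1$. Hence $B\le120\phi\nu/\sqrt d$ and $Bd\le170\nu^2$. Also $\sqrt d\ge\min\{\sqrt D/8,\phi\nu\}$, which gives

$$\frac{\phi}{20\sqrt B}\ge\frac1{20}\sqrt{\frac{\phi\sqrt d}{120\nu}}\ge\frac\psi{620}. \tag{7}$$

Apply Lemma 5.1 with $m=B2^d\le120\nu\,e^{D/32}\le e^{D/16}$. Here $\zeta\le6(120\nu)^{-4}\le\psi/1240$. The largest total variation distance $\Delta$ between two of the $Q_z$ is at most $\min\{1,5\phi\}$.

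**Queries and populations.** Identify the labels $z$ with pairs $(g,v)\in[B]\times\{\pm1\}^d$. Let $H$ be a $B\times B$ Hadamard matrix. For $h\in[B]$ and $j\in[d]$, the query $f_{h,j}$ equals $H_{h,g}v_j$ on $E_{(g,v)}$, and $0$ outside these sets. Pad with zero queries to reach $k$.

For $\theta\in[-1,1]^{B\times d}$, define $P_\theta$ as follows. Choose $g$ uniformly, choose independent signs $v_j$ with means $\theta_{g,j}$, and sample from $Q_{(g,v)}$. By convexity, $P_\theta\in\mathcal P$. By Lemma 5.1,

$$\big|f_{h,j}(P_\theta)-\lambda(H\theta)_{h,j}/B\big|\le\zeta .$$

Suppose, for a contradiction, that for every $\theta$ all answers are within $\alpha=\rho(\nu)/2500$ with probability at least $19/20$. Then $\alpha+\zeta\le\psi/620$.

Let $a$ be the matrix of answers, and let $\hat\theta$ be $H^{\mathsf T}a/\lambda$ with entries clipped to $[-1,1]$. Recall that $H^{\mathsf T}H=BI$. When the answers are accurate, the root mean square of the entries of $\hat\theta-\theta$ is therefore at most $\sqrt B(\alpha+\zeta)/\lambda$, which is at most $1/20$ by (7). Consequently

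$$\frac1{Bd}\sum_{g,j}\mathbb E|\hat\theta_{g,j}-\theta_{g,j}|\le\frac1{20}+\frac2{20}. \tag{8}$$

**Accuracy forces correlation.** Let $\theta$ be uniform, let $(g_i,v_i)$ be the label of row $i$, and put

$$Z_i=\sum_j\hat\theta_{g_i,j}\,(v_{i,j}-\theta_{g_i,j}).$$

The estimate depends on $\theta$ only through the labels. Differentiating their likelihood gives

$$(1-\theta_{g,j}^2)\,\frac{\partial}{\partial\theta_{g,j}}\mathbb E[\hat\theta_{g,j}\mid\theta]=\mathbb E\Big[\hat\theta_{g,j}\sum_{i:\,g_i=g}(v_{i,j}-\theta_{g,j})\ \Big|\ \theta\Big].$$

Integrating by parts, the left side has mean $2\mathbb E[\theta_{g,j}\hat\theta_{g,j}]\ge\frac23-2\mathbb E|\hat\theta_{g,j}-\theta_{g,j}|$. Summing over $g,j$ and using (8), we get $\sum_i\mathbb EZ_i\ge Bd/3$.

**Privacy limits correlation.** Condition on $\theta$ and all labels. Compare with the experiment in which row $i$ is drawn from one fixed $Q_{z_0}$, while $Z_i$ is still computed from $(g_i,v_i)$. In that experiment $\hat\theta$ is independent of $(g_i,v_i)$ given $\theta$. After averaging over the labels, $\mathbb E'Z_i=0$ and $\mathbb E'|Z_i|\le\sqrt d$.

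Since $|Z_i|\le2d$, Lemma 5.2 gives $\mathbb EZ_i\le\Delta(2\varepsilon\sqrt d+4d\delta)$. Thus

$$Bd/3\le10\,\phi\nu\sqrt d+d/6 .$$

This implies $B\sqrt d\le60\phi\nu$, contradicting (6). ∎

**Remark 5.3.** Lemma 5.1 also applies without privacy. Steinke and Ullman [SU15] show that, for some constants $c,C>0$ and all large $n$, no algorithm given $n$ samples from an arbitrary distribution on $2^{Cn^2}$ labels answers $Cn^2$ adaptive queries to within $c$ with probability $1-c$. Replace each sampled label $z$ by a draw from $Q_z$, replace each query $f$ by $\sum_zf(z)1_{E_z}$, and divide the answers by $\lambda$. It follows that on any convex family, adaptive queries force error at least $c\,\phi(16Cn^2)-e^{-\Omega(n^2)}$, whatever the running time.

## 6 Running time and non-smooth instances

In this section we prove Theorem 1.3. Put $K=Tn^4$. All pairs $(P,S)$ below come from Lemma 3.2 with $e^D=K$, so $\lambda\ge\phi(\ln K)$. We may assume $\lambda>1/n$ and $\alpha\le1$.

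**Fact 6.1.** *Let $S$ be a random set, independent of a run of the mechanism, with $\Pr\{u\in S\}\le q$ for all $u$. Changing the queries arbitrarily on $S$ changes the run with probability at most $Tq$.*

Indeed, the two runs agree until the original one evaluates a query at a point of $S$.

**The basic experiment.** Draw independent pairs $(P_i,S_i)$ and rows $x_i\sim P_i$, for $i\le n$. Put $p_*=1-1/n$ and $I=\ln(2n-1)$. For each $t\le k$, draw $p_t\in[-p_*,p_*]$ with density $1/(I(1-p^2))$, and then draw independent signs $\sigma_{i,t}$ with mean $p_t$. The query $f_t$ is

$$\sum_{i\text{ active}}\sigma_{i,t}1_{S_i},\quad\text{clipped to }[-1,1].$$

The score $Z_i$ is the sum of $a_t(\sigma_{i,t}-p_t)$ over the rounds in which $i$ is active.

In cases (a) and (b), every index is always active. In case (c), an index becomes permanently inactive once its score reaches $\sqrt{2k\ln n}$. This is a variant of the fingerprinting codes of [Tar08, SU15].

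Let $h_t(p)$ be the expectation of $a_t$ when $p_t$ is set to $p$. The mechanism has promised nothing about this experiment. We show that it must be accurate nonetheless.

**Claim 6.2.** *For all $t$ and $p\in[-p_*,p_*]$, we have $|h_t(p)-\lambda p|\le\alpha+O(1/n)$.*

*Proof.* Fix $p_t=p$.

*Cases (a) and (c).* Extend the experiment to $m=n^3$ indices, each with its own pair, signs and score, keeping the same $n$ rows. Call the new queries $f'_t$. By Fact 6.1, the answers change with probability at most $Tm/K=1/n$.

The mixture $\bar P=\frac1m\sum_iP_i$ belongs to $\mathcal P$. A sample from $\bar P^n$ can be drawn by choosing $n$ uniform indices and one row from each. The indices are distinct except with probability $1/n$. When they are distinct, we may take them to be $1,\dots,n$, because the queries treat all indices symmetrically. The accuracy assumption therefore gives $\mathbb E|a_t-f'_t(\bar P)|\le\alpha+O(1/n)$ in the extended experiment.

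A draw from $P_i$ lies in a set other than $S_i$ with probability at most $m/K\le1/n$. Hence

$$\mathbb Ef'_t(\bar P)=\frac pm\sum_i\mathbb E\big[P_i(S_i)\,1\{i\text{ active in round }t\}\big]\pm O(1/n).$$

In case (a), this is $\lambda p\pm O(1/n)$.

In case (c), consider an index $i>n$. Its score against the answers of the basic experiment is a martingale, and each increment lies in an interval of length $2$. By the maximal form of the Azuma–Hoeffding inequality, it reaches $\sqrt{2k\ln n}$ with probability at most $1/n$. So $i$ becomes inactive with probability $O(1/n)$, and the same estimate holds.

*Case (b).* The event $P(S)\ge\lambda-1/n$ has probability at least $1/n$. Draw an independent pair $(P_0,S_0)$ conditioned on this event, so that $\Pr\{u\in S_0\}\le n/K$. For every round $s$, let $f'_s$ equal $(\lambda-1/n)p_s/P_0(S_0)$ on $S_0$, and $f_s$ elsewhere. By Fact 6.1, the answers change with probability at most $n^{-3}$.

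Except with probability $O(1/n)$, the following three events all hold.

- $P_0(S_1\cup\dots\cup S_n)\le1/n$. This follows from Markov's inequality.
- No row $x_i$ lies in a set $S_{i'}$ with $i'\in\{0,\dots,n\}\setminus\{i\}$. This follows from a union bound.
- For every $s$, the average $\frac1n\sum_i\sigma_{i,s}1\{x_i\in S_i\}$ is within $\sqrt{10\ln n/n}$ of its mean $\lambda p_s$. This follows from Hoeffding's inequality.

By the first event, $|f'_s(P_0)-\lambda p_s|\le2/n$. By the second, $f'_s(x)$ equals the average in the third. So $P_0$ witnesses that $x$ is $5\sqrt{\ln n/n}$-close to $\mathcal P$, and the accuracy assumption applies. Since $\mathbb Ef'_t(x)=\lambda p\pm O(1/n)$, the claim follows. ∎

**Claim 6.3.** *In the basic experiment, $\mathbb EZ_i=O(\sqrt{k\log n})$ for every $i$.*

*Proof.* In case (c), the score never exceeds $\sqrt{2k\ln n}+2$.

In cases (a) and (b), we have $|Z_i|\le2k$. Let $\mathbb E'$ refer to the experiment with $x_i$ replaced by a fixed item. Privacy gives $\mathbb E|Z_i|\le e\,\mathbb E'|Z_i|+2kn^{-3/2}$.

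Now also delete the term of index $i$ from every query. The resulting run is independent of $S_i$, so by Fact 6.1 the deletion changes the answers with probability at most $T/K=n^{-4}$. After the deletion, the answers are independent of the signs $\sigma_{i,t}$ given $p_1,\dots,p_k$, so $Z_i$ has second moment at most $k$. Hence $\mathbb E'|Z_i|\le\sqrt k+2kn^{-4}$. As $k=n^3$, we obtain $\mathbb E|Z_i|=O(\sqrt k)$. ∎

*Proof of Theorem 1.3.* The answer $a_t$ depends on $p_t$ only through the signs of the indices active in round $t$. Differentiating their likelihood gives

$$(1-p^2)\,h_t'(p)=\mathbb E\Big[a_t\sum_{i\text{ active}}(\sigma_{i,t}-p)\ \Big|\ p_t=p\Big].$$

Average over $p_t$ and sum over $t$. By Claim 6.2,

$$\sum_{i\le n}\mathbb EZ_i=\frac1I\sum_{t\le k}\big(h_t(p_*)-h_t(-p_*)\big)\ge\frac{2k}I\big(\lambda-\alpha-O(1/n)\big).$$

By Claim 6.3, the left side is $O(n\sqrt{k\log n})$. With $k=n^3$, this yields $\alpha\ge\lambda-O(\log^{3/2}n/\sqrt n)$. ∎
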